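# Exact Inference in Multi-Output Gaussian Processes from One Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear mixing models explain $p$ observed outputs by $m\le p$ latent processes. Bruinsma et al. (2020) showed that, under any prior on the latent processes, the data can be projected to $m$ dimensions with no change to the posterior and an explicit correction to the evidence. For orthogonal bases, this splits inference into $m$ single-output problems. Existing proofs expand quadratic forms or complete the projection to a change of variables. We give a proof that does neither: by the definition of the projection, the original and projected log-likelihoods have the same gradient, so the likelihoods are proportional. The theorem follows at full strength. Both known forms of the correction are obtained by evaluating one constant ratio at two points.

## 1. Introduction

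Multi-output Gaussian processes (MOGPs) are models for several correlated signals. A common construction mixes a few latent processes through a fixed matrix. It is used in computer model calibration (Higdon et al., 2008), econometrics (Jungbacker & Koopman, 2015), and the factor analysis of correlated data (Gu & Shen, 2020).

The obstacle to using these models is cost: direct conditioning on $p$ outputs at $n$ inputs takes $O(n^3p^3)$ time. Bruinsma et al. (2020) reduce the leading term to $O(n^3m)$ for $m$ latent processes mixed by an orthogonal basis. Their main theorem, which is their Prop. 1, says that a certain projection of the data can stand in for the data. To prove it, they complete a square, apply a criterion for minimal sufficiency, and pass from sufficiency to equality of posteriors. A further argument, using a matrix square root and an orthogonal projector, brings the evidence into the form needed for computation.

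In this paper, we derive the theorem from one equality of gradients (Sec. 2). Beyond the basic properties of the Gaussian distribution, the proof uses only Bayes' rule and the fact that a function with zero gradient is constant. We then recover the results for orthogonal bases (Sec. 3) and compare the argument with the shortest earlier ones that we know (Sec. 4). The statements are all known, and the contribution is the proof, which is given in full in App. A.

## 2. Linear Mixing Models

### 2.1. The Model

**Mod. 1 (Linear mixing with an arbitrary prior).** Fix a $p\times m$ matrix $H$ with linearly independent columns and a $p\times p$ covariance $\Sigma>0$. On an input set $\mathcal T$, let

$$
\begin{aligned}
x&\sim p(\mathrm dx), &&\text{(any random process } \mathcal T\to\mathbb R^m)\\
f(t)&=Hx(t), &&\text{(signal)}\\
y(t)&=f(t)+\varepsilon(t), &&\text{(observations)}
\end{aligned}
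$$

where the vectors $\varepsilon(t)\sim\mathcal N(0,\Sigma)$ are independent of each other and of $x$.

The conditions on $H$ and $\Sigma$ are the standing assumptions of Bruinsma et al. (2020). Their Instantaneous Linear Mixing Model (ILMM) is the case where the components of $x$ are independent GPs. We observe $y_i=y(t_i)$ at distinct inputs $t_1,\dots,t_n$ and write $Y=[y_1\ \cdots\ y_n]$.

### 2.2. Inference and Learning by Projection

Define the *projected noise* and the *projection* by

$$
\Sigma_T=(H^\top\Sigma^{-1}H)^{-1},\qquad T=\Sigma_TH^\top\Sigma^{-1}.
$$

Multiplying $T$ on the right by $H$ and by $\Sigma$ gives

$$
TH=I_m,\qquad T\Sigma=\Sigma_TH^\top. \tag{1}
$$

The idea is to read the definitions as a statement about the *score*, the gradient of the log-likelihood with respect to the latent value $u=x(t)$. They say that

$$
\underbrace{H^\top\Sigma^{-1}(y-Hu)}_{\text{score of }\mathcal N(y\mid Hu,\,\Sigma)}
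\;=\;
\underbrace{\Sigma_T^{-1}(Ty-u)}_{\text{score of }\mathcal N(Ty\mid u,\,\Sigma_T)}. \tag{2}
$$

Consequently, the ratio

$$
c(y)=\frac{\mathcal N(y\mid Hu,\Sigma)}{\mathcal N(Ty\mid u,\Sigma_T)} \tag{3}
$$

takes the same value for every $u\in\mathbb R^m$. App. A turns this observation into a proof of the main theorem.

**Prop. 1 (Bruinsma et al., 2020).** In Mod. 1, the following hold for every prior.

(i) The projected signal has distribution $Ty\mid x\sim\mathcal{GP}(x(t),\delta[t-t']\Sigma_T)$.

(ii) The posteriors agree: $p(x\mid Y)=p(x\mid TY)$ and $p(f\mid Y)=p(f\mid TY)$.

(iii) The evidence is

$$
p(Y)=\left[\prod_{i=1}^n\frac{\mathcal N(y_i\mid0,\Sigma)}{\mathcal N(Ty_i\mid0,\Sigma_T)}\right]\int\prod_{i=1}^n\mathcal N(Ty_i\mid x(t_i),\Sigma_T)\,p(\mathrm dx).
$$

Versions of this result have appeared in several fields. Bruinsma et al. attribute the case of a Gaussian prior to Higdon et al. (2008). Jungbacker & Koopman (2015) use the same projection in dynamic factor models, and Heavens et al. (2023) obtain equivalent posterior and evidence formulas for data compression in cosmology. Truffinet et al. (2023) build a wider class of decoupled MOGPs on the result.

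The ingredients of our argument are classical too. The link between sufficiency and the derivative of the log-likelihood goes back to Fisher (1922), and Alsing & Wandelt (2018) compress data to the score at a reference parameter. The equations (1) are the standard equations for the best linear unbiased estimator and its covariance (Rao, 1971).

### 2.3. Interpretation of the Correction

Prop. 1 evaluates (3) at $u=0$. Evaluating it at $u=Ty$ instead gives

$$
\log c(y)=-\frac{p-m}{2}\log2\pi-\frac12\log\frac{|\Sigma|}{|\Sigma_T|}-\frac12\|y-HTy\|_\Sigma^2, \tag{4}
$$

where $\|v\|_\Sigma^2=v^\top\Sigma^{-1}v$. This is the decomposition into discarded noise and discarded data that Bruinsma et al. derive in their App. G. Here it needs only the substitution. The device of reading off a constant at a convenient parameter value is familiar from Besag (1989) and Chib (1995).

The same identities show that $Ty$ is the maximum likelihood estimate of $u$ and is minimal sufficient (Prop. 3 in App. C). Our proof of Prop. 1 uses neither fact.

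## 3. Orthogonal Bases

We now specialise to the model for which Bruinsma et al. obtain linear scaling in $m$.

**Mod. 2 (Orthogonal ILMM, OILMM).** In Mod. 1, let the components $x_j\sim\mathcal{GP}(0,k_j)$ be independent, and let

$$
H=US^{1/2},\qquad\Sigma=\sigma^2I_p+HDH^\top.
$$

Here $U^\top U=I_m$, $\sigma^2>0$, and the matrices $S>0$ and $D\ge0$ are diagonal.

Gu & Shen (2020) study the case $D=0$. The noise has a structure under which ordinary and generalised least squares coincide (Rao, 1967).

### 3.1. Projected Noise

The equations (1) have a unique solution and do not involve $\Sigma^{-1}$. A candidate solution can therefore be checked by multiplication. In App. B, this gives

$$
T=S^{-1/2}U^\top,\qquad\Sigma_T=\sigma^2S^{-1}+D. \tag{5}
$$

### 3.2. Inference and Learning

Since $\Sigma_T$ is diagonal, each row of $TY$ observes one latent process under its own independent noise. Let $z_j\in\mathbb R^n$ be the $j$th row, let $s_j=\sigma^2/S_{jj}+D_{jj}$, and let $K_j$ be the matrix of $k_j$ at the observed inputs. The next proposition is proven in App. B.

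**Prop. 2 (Bruinsma et al., 2020).** In Mod. 2, (5) holds. Given $Y$, the latent processes are independent, and $x_j$ follows the single-output GP posterior for data $z_j$ and noise variance $s_j$. Moreover,

$$
\begin{aligned}
\log p(Y)={}&-\frac n2\log|S|-\frac{n(p-m)}2\log2\pi\sigma^2-\frac1{2\sigma^2}\|Y-UU^\top Y\|_F^2\\
&+\sum_{j=1}^m\log\mathcal N(z_j\mid0,K_j+s_jI_n).
\end{aligned} \tag{6}
$$

The evidence and the posterior marginals of $f$ at $O(n)$ inputs can be computed in $O(n^3m+nmp+m^2p)$ time and $O(n^2m+np+mp)$ memory.

## 4. Comparison of Proofs

The substance of Prop. 1 is that the ratio (3) is constant in $u$. The earlier arguments that we know reach this in one of three ways.

**Changing variables.** Jungbacker & Koopman (2015) extend $T$ to an invertible matrix whose additional rows see only noise, independent of the projected noise. Creal et al. (2026) use the same route for matrix-valued data. One must construct the additional rows, verify independence, and account for a Jacobian. The rows must then be eliminated from the final formula. None of these steps occurs in App. A.

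**Expanding around zero.** Bruinsma et al. (2020, Lem. 1) expand the exponent of the full likelihood and complete the square, remarking that direct verification is also possible. Heavens et al. (2023, Sec. 2) expand both exponents and match the terms that involve the parameter. Either way, one carries along terms that are quadratic in the data. These terms do not depend on $u$, so they never appear in (2).

**Expanding around the estimate.** The shortest earlier argument that we know is the sum-of-squares identity of linear regression (see, e.g., Box & Tiao, 1973). It has four steps:

1. Introduce the residual $r=y-HTy$ and split $y-Hu=r+H(Ty-u)$.
2. Expand $\|y-Hu\|_\Sigma^2$ into three terms.
3. Cancel the cross term by checking that $H^\top\Sigma^{-1}(y-HTy)=0$.
4. Identify $\|H(Ty-u)\|_\Sigma^2$ with $\|Ty-u\|_{\Sigma_T}^2$.

The check in step 3 is (2) at the single point $u=Ty$, and it takes no more work to check (2) at every $u$. Once both sides of (2) are recognised as scores, the other three steps can be dropped. The price is one use of elementary calculus.

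The sum-of-squares identity is the integrated form of (2), and its proof is already short, so the saving over it amounts to a few lines. The saving over the other routes is larger. We have not seen Prop. 1 proven by equating scores, although so elementary an observation may well have been made before.

## 5. Discussion and Conclusion

We proved the projection theorem for linear mixing models, for arbitrary priors and under the original assumptions, by observing that the data and their projection have the same score. The argument introduces no complementary subspace, expands no quadratic form, and needs no theory of sufficiency.

It also explains where the projection comes from. Suppose that a statistic $\tau(y)$ and a fixed covariance $C>0$ make $\mathcal N(\tau(y)\mid u,C)$ proportional to the likelihood as a function of $u$. Then $C^{-1}(\tau(y)-u)=H^\top\Sigma^{-1}(y-Hu)$ for all $u$. Comparing slopes forces $C=\Sigma_T$, and comparing intercepts forces $\tau(y)=Ty$. The calculation that finds the projection is thus also the one that proves it correct.

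---

# Supplementary Material

## Notation

We write $|A|$ for the determinant, $\|A\|_F$ for the Frobenius norm, $\operatorname{col}(A)$ for the column space, and $A\circ B$ for the entrywise product. The Gaussian density is $\mathcal N(\,\cdot\mid\mu,C)$, and $\delta[\,\cdot\,]$ is the Kronecker delta.

## Assumptions

As in Mod. 1, $H$ has full column rank and $\Sigma>0$, so $\Sigma_T$ exists and is positive definite. The prior is any probability measure on $(\mathbb R^m)^{\mathcal T}$ with the product $\sigma$-algebra, and it need not have a density.

The likelihoods below are positive, bounded, continuous functions of $x(t_1),\dots,x(t_n)$. Their integrals against the prior are therefore positive and finite. Hence Bayes' rule, $p(\mathrm dx\mid Y)=p(Y\mid x)\,p(\mathrm dx)/p(Y)$, defines the posterior for every $Y$, and likewise for $TY$.

## A. Proof of Prop. 1

*Proof.* By (1), $Ty(t)=x(t)+T\varepsilon(t)$. The vectors $T\varepsilon(t)$ are centred Gaussian, independent of each other and of $x$, with covariance $T\Sigma T^\top=\Sigma_T(TH)^\top=\Sigma_T$. This is (i).

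By definition, $H^\top\Sigma^{-1}=\Sigma_T^{-1}T$ and $H^\top\Sigma^{-1}H=\Sigma_T^{-1}$. So, for all $y\in\mathbb R^p$ and $u\in\mathbb R^m$,

$$
\nabla_u\log\mathcal N(y\mid Hu,\Sigma)
=H^\top\Sigma^{-1}(y-Hu)
=\Sigma_T^{-1}(Ty-u)
=\nabla_u\log\mathcal N(Ty\mid u,\Sigma_T).
$$

The ratio $c(y)$ of these two densities therefore does not depend on $u$. Take $(y,u)=(y_i,x(t_i))$, multiply over $i$, and use (i):

$$
p(Y\mid x)=\left[\prod_{i=1}^nc(y_i)\right]p(TY\mid x).
$$

The bracket cancels in Bayes' rule, which gives (ii) for $x$ and hence for $f=Hx$. Integrating against $p(\mathrm dx)$, with each $c(y_i)$ evaluated at $u=0$, gives (iii). ∎

## B. OILMM: Projection, Posterior, and Likelihood

*Proof of Prop. 2.* **Projection.** Suppose that $AH=I_m$ and $A\Sigma=CH^\top$. Then $A=CH^\top\Sigma^{-1}$, so $I_m=AH=C\Sigma_T^{-1}$. Thus $C=\Sigma_T$ and $A=T$. The matrix $A=S^{-1/2}U^\top=S^{-1}H^\top$ satisfies

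$$
AH=I_m,\qquad A\Sigma=\sigma^2A+DH^\top=(\sigma^2S^{-1}+D)H^\top,
$$

which proves (5).

**Posterior.** By (5) and Prop. 1(i),

$$
p(TY\mid x)=\prod_{j=1}^m\mathcal N\big(z_j\mid(x_j(t_i))_{i=1}^n,\;s_jI_n\big).
$$

The prior is also a product over $j$. Hence the posterior given $TY$ is the product of the stated single-output posteriors. By Prop. 1(ii), so is the posterior given $Y$.

**Likelihood.** Integrating the last display against the prior gives $p(TY)=\prod_j\mathcal N(z_j\mid0,K_j+s_jI_n)$. By Prop. 1(iii), it remains to compute $\sum_i\log c(y_i)$.

The matrix $\Sigma=\sigma^2I_p+USDU^\top$ multiplies the $j$th column of $U$ by $\sigma^2+S_{jj}D_{jj}=S_{jj}s_j$. It multiplies every vector in $\operatorname{col}(U)^\perp$ by $\sigma^2$, and $y-HTy=y-UU^\top y$ is such a vector. Therefore

$$
|\Sigma|=\sigma^{2(p-m)}\,|S|\,|\Sigma_T|,\qquad
\|y-HTy\|_\Sigma^2=\sigma^{-2}\|y-UU^\top y\|^2.
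$$

Substituting into (4) and summing over the observations gives (6).

**Cost.** Storing $Y$ and $U$ takes $O(np+mp)$ memory. Forming $TY$ and $Y-U(U^\top Y)$ takes $O(nmp)$ time. The $m$ single-output problems take $O(n^3m)$ time and $O(n^2m)$ memory by Cholesky factorisation.

Collect their posterior means and variances at the prediction inputs as the rows of matrices $\mu$ and $\nu$. By posterior independence, the means and marginal variances of $f$ are $H\mu$ and $(H\circ H)\nu$, which take $O(nmp)$ time. Finally, if $U$ is parametrised by orthonormalising a $p\times m$ matrix, constructing it takes $O(m^2p)$ time. ∎

## C. Maximum Likelihood and Sufficiency

This appendix is not needed for Props. 1 and 2. It uses the factorisation theorem (Halmos & Savage, 1949): a statistic $\tau$ is sufficient for a family of Lebesgue densities $p(y\mid u)$ if and only if there are nonnegative measurable functions $g_u$ and $h$ such that, for each $u$, $p(y\mid u)=g_u(\tau(y))h(y)$ almost everywhere.

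**Prop. 3 (Bruinsma et al., 2020).** In the family $p(y\mid u)=\mathcal N(y\mid Hu,\Sigma)$, the statistic $Ty$ is the unique maximum likelihood estimate of $u$. It is unbiased and minimal sufficient.

*Proof.* By (3), $p(y\mid u)=\mathcal N(Ty\mid u,\Sigma_T)\,c(y)$. This is largest exactly at $u=Ty$, and it shows that $Ty$ is sufficient. Unbiasedness follows from $TH=I_m$.

For minimality, integrate (2) along the segment from $0$ to the $j$th unit vector $e_j$:

$$
\log\frac{p(y\mid e_j)}{p(y\mid0)}=e_j^\top\Sigma_T^{-1}\big(Ty-\tfrac12e_j\big).
$$

If $\tau$ is sufficient, the factorisation theorem makes the left-hand side a measurable function of $\tau(y)$ almost everywhere. Taking $j=1,\dots,m$ shows the same for $\Sigma_T^{-1}Ty$, and hence for $Ty$. ∎
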